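# Gaussian latent positions and the reflection problem in probabilistic network regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic network regression explains a response by its node's latent position and by a probability-weighted average of the other responses. Existing root-$n$ theory assumes that these two regressors do not become collinear. We ask which latent distributions satisfy this assumption in a sparse logistic network, and what can be learned when it fails. Under regularity conditions, it fails exactly when the latent distribution has an independent Gaussian component in the direction relevant to the response. For isotropic Gaussian positions with finite degree variance, we find the minimax rate for the peer effect, including logarithmic factors. With edge density of order $\rho$ and degree tail index $t$, the effective sample size is $n\rho^{\min(2,\sqrt{4+2t}-2)}$ up to logarithms. If $t>6$, consistency requires average degree much larger than $\sqrt n$, even when the latent positions are known. If $t<5/2$, bounded average degree suffices. The rate is attained by a degree-weighted regression that estimates no latent position.

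## 1 Introduction

In network-linked data, connected units often have similar responses. This may reflect peer influence, or latent traits that drive both ties and outcomes. Manski (1993) showed that a peer effect cannot be recovered when the expected peer response is linear in the other regressors, which he called the reflection problem. Bramoullé et al. (2009) gave algebraic conditions on an observed network that rule this out.

Zhang, Ye and Huang (2026) recently proposed a model containing both explanations. Edges $a_{ij}=a_{ji}$ are independent Bernoulli variables with
$$\operatorname{logit}p_{ij}=\log\rho+\alpha_i+\alpha_j+z_i^\top z_j,\qquad z_i\in\mathbb R^r. \tag{1}$$
With $p_{ii}=0$, $d_i=\sum_jp_{ij}$ and $W=(p_{ij}/d_i)$, the responses satisfy
$$y=\beta_0\mathbf 1+X\beta+\gamma Wy+Z\eta+\epsilon. \tag{2}$$
We display the intercept and the sparsity factor $\rho$ separately. For bounded latent positions, bounded node effects and average degree much larger than $\sqrt n$, they obtain root-$n$ inference for the peer effect $\gamma$. Their Assumption 3 requires the identification margin
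$$\mathcal I_n=n^{-1}\|M_{(\mathbf 1,X,Z)}W\mu\|^2 \tag{3}$$
to stay away from zero, where $\mu$ is the mean of $y$.

Since $W$ is itself built from $Z$, it is natural to ask what keeps (3) positive. In a sparse network, a row of $W$ tilts the latent distribution exponentially, and tilting a Gaussian law moves its mean linearly. Gaussian positions should therefore bring the reflection problem back. They are also a standard modelling choice (Hoff et al., 2002; Fosdick and Hoff, 2015), and Zhang, Ye and Huang use them in their simulations.

The closest work on weak identification concerns adjacency weights. Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that peer averages approach constants as degrees grow, when covariates are independent of the network. Hayes and Levin also give lower bounds and find partial collinearity in dot product graphs. Canen and Chadha (2026) study weak instruments on Erdős–Rényi graphs. For probability weights, Hayes and Levin (2026) prove root-$n$ results in low-rank networks, assuming that asymptotic collinearity is absent. Auerbach (2021) shows that peer effects are unidentified if the latent term is an unrestricted function. Li and Lunde (2026) approximate network autoregressions by a population Markov operator, as we do, but their target is the mean response. To our knowledge, no earlier work characterizes the failure of (3) in model (1), or finds the resulting rate.

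We make three contributions. First, we characterize the latent distributions for which $\mathcal I_n\to0$. The answer parallels Reiersøl's (1950) theorem that non-Gaussianity identifies errors-in-variables regression. Second, for Gaussian positions we prove a lower bound with a phase transition in the degree tail. Third, we attain this bound using only $(A,X,y)$, where $A=(a_{ij})$.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

**Notations.** We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $M_B$ projects onto the orthogonal complement of the columns of $B$. Positive constants $c,C$ do not depend on $n$ and may change between lines. All dimensions other than $n$ are fixed.

## 2 Probabilistic network regression with random node types

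Let the types $\xi_i=(x_i,\alpha_i,z_i)$ be i.i.d. from a law $F$. Given the types, generate the data from (1) and (2), with independent errors $\epsilon\sim N(0,\sigma^2I_n)$. Thus $\mu=\mathbb E(y\mid\xi_1,\ldots,\xi_n)$. Throughout, $\rho=\rho_n\to0$ and $\gamma\in\Gamma=[-1+\delta_\gamma,1-\delta_\gamma]$ for a fixed $\delta_\gamma\in(0,1)$.

Let $\xi,\xi'$ be independent types, and let $\mathbb E'$ integrate over $\xi'$. Put
$$o=e^{\alpha+\alpha'+z^\top z'},\quad p=\frac{\rho o}{1+\rho o},\quad \bar o=\mathbb E'o,\quad \bar p=\mathbb E'p,\quad k=\frac p{\bar p},\quad k_0=\frac o{\bar o}.$$
The population version of $W$ is the Markov operator $\mathcal Kf(\xi)=\mathbb E'\{kf(\xi')\}$. Its sparse limit $\mathcal K_0$ has kernel $k_0$.

Suppose that $z\sim N(0,sI_r)$ is independent of $\alpha\sim N(0,\omega^2)$. Gaussian integration by parts gives $\mathbb E'(pz')=sz\,\mathbb E'\{p(1-p)\}$, that is,
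$$\mathcal Kz=s(1-q)z,\qquad q(\xi)=\mathbb E'p^2/\mathbb E'p. \tag{4}$$
Here $q$ is the average connection probability between a node and its own neighbours. The linear part $sz$ is absorbed by $\eta$, so the signal for $\gamma$ comes from $qz$. For a typical node, $q$ is of order $\rho$. It is much larger at hubs, which suggests selecting nodes by degree.

### 2.1 Computing algorithm

The estimator is designed for the Gaussian model above. Write
$$\ell=\log(1/\rho),\qquad \vartheta=(\ell,s,\omega),\qquad t=s^{-2},\qquad \lambda=\sqrt{4+2t}-2,$$
and let $(s,\omega)$ range over a compact rectangle $\Theta$. Fix a $C^2$ function $\phi:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$ and equals one on $[1/4,3/4]$. A node of degree $N$ receives weight
$$w(N)=(N/D)^\tau\phi\{H^{-1}\log(N/D)\},\qquad D=n\rho e^L,\quad \tau=t/2, \tag{5}$$
with $w(0)=0$, where
$$(L,H)=\begin{cases}(L_0,\ 8),&t>6,\\ (\ell/8,\ \ell/16),&t=6,\\ (\ell/(2+\lambda),\ \sqrt\ell),&t<6.\end{cases} \tag{6}$$
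Here $L_0=L_0(s,\omega)$ is any continuous function large enough for Lemma A5.

Let $z_*$ be the coordinate of $z$ along a unit vector, and put $m_\gamma=(I-\gamma\mathcal K)^{-1}z_*$. Define the population slope
$$b(\gamma;\vartheta)=\frac{\mathbb E_\vartheta\{w(n\bar p)\,m_\gamma\,\mathcal Km_\gamma\}}{\mathbb E_\vartheta\{w(n\bar p)(\mathcal Km_\gamma)^2\}}. \tag{7}$$
By rotation invariance, the choice of unit vector is immaterial. Finally, put $\pi_\vartheta=\mathbb E_\vartheta\bar p$ and $\mathcal L_\vartheta(u)=\mathbb E_\vartheta e^{-u\bar p/\pi_\vartheta}$.

**Algorithm 1 (degree-weighted slope inversion).**

1. Compute the degrees $N_i$, their average $\hat d$, the density $\hat\pi=\hat d/(n-1)$, and $\hat{\mathcal L}(u)=n^{-1}\sum_i(1-u/\hat d)^{N_i}$.
2. Let $\hat\vartheta$ minimize the distance between $(\log\hat\pi,\hat{\mathcal L})$ and $(\log\pi_\vartheta,\mathcal L_\vartheta)$ in $\mathbb R\times L^2[0,1/4]$, over $\ell\ge\log(1/\hat\pi)-1$ and $(s,\omega)\in\Theta$.
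3. Evaluate (5) and (6) at $\hat\vartheta$, treating $|\hat t-6|\le n^{-1/4}$ as $t=6$. Round $\log D$ and $H$ up to integers, and $\tau$ up to a multiple of $1/\log n$. Keep the resulting function $w$ fixed.
4. With $\tilde y=M_{(\mathbf 1,X)}y$ and $\bar y_i=N_i^{-1}\sum_ja_{ij}\tilde y_j$, compute
$$\hat b=\frac{\sum_{i:N_i>0}w(N_i)\bar y_i\tilde y_i}{\sum_{i:N_i>0}w(N_i)\bar y_i^2}.$$
5. Return a minimizer $\hat\gamma$ of $|\hat b-b(\gamma;\hat\vartheta)|$ over $\Gamma$. If any step is undefined, return zero.

## 3 Theory

We first determine when the identification margin vanishes, and then find the optimal rate in the Gaussian model.

### 3.1 Identification

**Assumption 1.** We have $\bar o\in L^2(F)$, and $k_0\in L^\nu(F\otimes F)$ for some $\nu>2$. The vector $(1,x,z)$ has a finite, nonsingular second-moment matrix.

Let $\tilde F$ be the law with density proportional to $e^\alpha$ with respect to $F$, and let $\tilde{\mathbb E}$ be its expectation.

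**Assumption 2.** The vector $z$ has a Lebesgue density, and $\mathbb Ee^{\alpha+u^\top z}<\infty$ for all $u\in\mathbb R^r$. Moreover, $\tilde{\mathbb E}(x\mid z)=x_0+\Pi z$ for some $x_0$ and $\Pi$.

Assumption 1 limits the influence of hubs. The last part of Assumption 2 covers covariates independent of $(\alpha,z)$, as well as jointly Gaussian types.

Let $\Sigma$ be the covariance matrix of $z$ under $\tilde F$. Let $\mathcal G$ consist of zero and all $v\in\mathbb R^r$ such that, under $\tilde F$, the variable $v^\top z$ is Gaussian and independent of $\{u^\top z:u^\top\Sigma v=0\}$. This is the Gaussian subspace of non-Gaussian component analysis (Blanchard et al., 2006).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the response parameters are fixed. Then $\mathcal I_n$ converges in probability to a constant $\mathcal I$, and*
$$\mathcal I=0\quad\Longleftrightarrow\quad \eta+\Pi^\top\beta\in(I-\gamma\Sigma)\mathcal G.$$

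For bounded types, $\mathcal G=\{0\}$. The identification condition then reduces to $\eta+\Pi^\top\beta\ne0$. For nondegenerate jointly Gaussian types with $\|\Sigma\|<2^{-1/2}$, both assumptions hold and $\mathcal G=\mathbb R^r$. The condition then fails for every response parameter, whatever the correlations among $x$, $\alpha$ and $z$.

### 3.2 Minimax estimation

**Assumption 3.** The variables $x\sim N(0,I)$, $\alpha\sim N(0,\omega^2)$ and $z\sim N(0,sI_r)$ are independent. The pair $(s,\omega)$ is fixed and lies in a known compact rectangle $\Theta\subset(0,2^{-1/2})\times(0,\infty)$. Also $n\rho\ge1$.

The average degree is of order $n\rho$. In the sparse limit, expected degrees are proportional to $\exp(\alpha+s\|z\|^2/2)$, whose moments are finite exactly for orders below $t$. Thus $t$ is the degree tail index, and $s<2^{-1/2}$ means finite degree variance.

Fix $C_0>1$. Let $\mathcal Z$ be the set of $\zeta=(\beta_0,\beta,\eta,\gamma,\sigma)$ with $|\beta_0|+\|\beta\|\le C_0$, $\gamma\in\Gamma$, and $\|\eta\|,\sigma\in[C_0^{-1},C_0]$. Define
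$$\kappa_n=\begin{cases}\rho^2,&t>6,\\ \rho^2\ell^{(r+2)/2},&t=6,\\ \rho^\lambda\ell^{(r-1)/2},&2<t<6,\end{cases}\qquad e_n=\min\{1,(n\kappa_n)^{-1/2}\}.$$

**Theorem 2.** *Under Assumption 3, the minimax rate for $\gamma$ over $\mathcal Z$ is $e_n$, in the following sense.*

*(i) For each interior point $\zeta$ of $\mathcal Z$, there are $c>0$ and $\zeta_n'\in\mathcal Z$ with $\|\zeta_n'-\zeta\|=O(e_n)$ such that, for large $n$, every estimator $\tilde\gamma$ satisfies*
$$\max\big\{\mathbb P_\zeta(|\tilde\gamma-\gamma|\ge ce_n),\ \mathbb P_{\zeta_n'}(|\tilde\gamma-\gamma_n'|\ge ce_n)\big\}\ge1/4.$$
*This holds even if $\tilde\gamma$ may use $\vartheta$ and all the types.*

*(ii) The output of Algorithm 1 satisfies $\hat\gamma-\gamma=O_p(e_n)$ uniformly over $\mathcal Z$.*

Uniformly consistent estimation is therefore possible if and only if $n\kappa_n\to\infty$, and the root-$n$ rate is never attainable. In terms of the average degree, the condition is as follows.

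| Tail index | Average degree needed for consistency |
|---|---|
| $t>6$ | $n\rho\gg\sqrt n$ |
| $5/2<t\le6$ | $n\rho\gg n^{1-1/\lambda}$, up to logarithms |
| $t=5/2$ | $n\rho\to\infty$ if $r=1$; bounded degree suffices if $r\ge2$ |
| $2<t<5/2$ | bounded degree suffices, with a polynomial rate |

In Zhang, Ye and Huang (2026), degree much larger than $\sqrt n$ is a sufficient condition for network-estimation error to be negligible. When $t>6$, the same threshold appears here as a necessary condition for consistency, even with a known network. Indeed, knowing $W$ and $Z$ never improves the rate in Theorem 2.

Up to a sample standardization of $X$ and $Z$, the design of their Example 1 has $s=1/3$ and $\omega=1$, so $t=9$. Along sparse sequences of this design, the best possible error is of order $\min\{1,(\sqrt n\rho)^{-1}\}$. This does not contradict their theorem, whose assumptions exclude these sequences.

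The proof also shows that $\hat b\to_p1/s>1$ for every $\gamma$, whenever $n\kappa_n\ge1$. The leading association between a response and its neighbours' average thus says nothing about the peer effect. Algorithm 1 recovers $\gamma$ from the next term.

## 4 Summary

Under Assumptions 1 and 2, a sparse probabilistic network regression separates peer effects from linear homophily at first order only through non-Gaussianity. With Gaussian positions, a weaker signal remains because the logistic link saturates. Its size is governed by the degree tail, and a degree-weighted slope extracts it at the optimal rate.

The upper bound relies on correct specification of the Gaussian model. We have not treated anisotropic rates, limit distributions, or infinite degree variance. The last case includes two settings in Example 2 of Zhang, Ye and Huang (2026). The results are asymptotic, and we report no numerical experiments.

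---

# Supplementary Material

Section I fixes notation, Section II derives the theorems from eight lemmas, and Section III proves the lemmas.

## Section I. Notation

Write $S=I-\gamma W$, $[f]=(f(\xi_i))_{i\le n}$ and $\bar k_i=d_i/\{n\bar p(\xi_i)\}$. Inequalities are asserted for large $n$.

Under Assumption 3, the response parameter may follow any sequence in $\mathcal Z$, which makes all stochastic orders uniform. Take $z_*=\eta^\top z/\|\eta\|$, and put
$$m=\|\eta\|m_\gamma,\qquad f_\gamma=(I-\gamma\mathcal K)^{-1}(qz_*),\qquad y^\circ=[m]+\epsilon,\qquad\bar\beta=\beta_0/(1-\gamma),$$
$$R=s\|z\|^2/2,\qquad V=\omega^2+2R,\qquad\Lambda=\log(\bar p/\rho),\qquad\mathcal U=\{\alpha+V\le\ell\}.$$
The density of $R$ is proportional to $R^{r/2-1}e^{-tR}$. Given $\xi$, the logit of $p$ is $N(\alpha-\ell,V)$.

Call a deterministic tuning $(L,H,\tau)$ *admissible* if $L$ and $H$ are within 2 of their values in (6), $H\ge8$, and $|\tau-t/2|\le2/\log n$. Multiplying $w$ by a constant changes neither slope. We therefore regard it as the function
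$$w(\Lambda)=e^{\tau\Lambda}\phi\{(\Lambda-L)/H\}$$
of the logarithm of degree divided by $n\rho$. For any fixed $J\ge2$, put
$$\bar w(\Lambda)=e^{t\Lambda/2}\mathbf 1\{L-J\le\Lambda\le L+H+J\}.$$
Since $\ell\le\log n$, we have $|w|+|w'|+|w''|\le C\bar w$. Constants may depend on $J$. Finally, write $b(\gamma)=b(\gamma;\vartheta)$ and
$$\Omega^2=HL^{r/2},\qquad B=\mathbb E(wz_*^2),\qquad\bar q=\mathbb E(wqz_*^2)/B.$$

## Section II. Proofs of the main theorems

**Proof of Theorem 1.** Let $g=\beta_0+x^\top\beta+z^\top\eta$. By Lemma A1, we may define $m_0=(I-\gamma\mathcal K_0)^{-1}g$ and $h=\mathcal K_0m_0$. Then $\mu-[m_0]=\gamma S^{-1}(W[m_0]-[h])$, so Lemma A2 gives $\|W\mu-[h]\|=o_p(\sqrt n)$. By the law of large numbers, $\mathcal I_n$ converges to the squared $L^2$ distance $\mathcal I$ from $h$ to the span of $(1,x,z)$.

The kernel $k_0$ depends on its first argument only through $z$, and so does $h$. Applying $\tilde{\mathbb E}(\cdot\mid z)$ shows that $\mathcal I=0$ if and only if $h$ is almost surely affine in $z$.

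Let $\Psi(u)=\log\tilde{\mathbb E}e^{u^\top z}$. We claim that $v\in\mathcal G$ if and only if $v^\top\nabla\Psi$ is affine, in which case its slope is $\Sigma v$. For $v\ne0$, every vector can be written as $av+u$ with $u^\top\Sigma v=0$. Integrating or differentiating in $a$ shows that $v^\top\nabla\Psi$ is affine exactly when
$$\Psi(av+u)=\Psi(u)+a\,v^\top\nabla\Psi(0)+a^2v^\top\Sigma v/2$$
for all such $a,u$. This factorization of the moment generating function is equivalent to $v\in\mathcal G$.

Suppose $h=c_0+c_1^\top z$. As $m_0=g+\gamma h$, the function $\tilde{\mathbb E}(m_0\mid z)$ is affine with slope $v=\eta+\Pi^\top\beta+\gamma c_1$. Hence $h=\text{constant}+v^\top\nabla\Psi(z)$ almost surely. The analytic function $v^\top\nabla\Psi$ is then affine on a set of positive Lebesgue measure, and therefore everywhere. Thus $v\in\mathcal G$, $c_1=\Sigma v$, and $\eta+\Pi^\top\beta=(I-\gamma\Sigma)v$.

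Conversely, suppose the last equation holds for some $v\in\mathcal G$. Since $\gamma\ne1$, we can choose $c_0$ so that $h_1=c_0+z^\top\Sigma v$ satisfies $\mathcal K_0(g+\gamma h_1)=h_1$. Invertibility of $I-\gamma\mathcal K_0$ gives $m_0=g+\gamma h_1$, and so $h=h_1$. ∎

**Proof of Theorem 2.** (i) Let $v=\eta/(1-\gamma s)$. For small $h>0$, define $\zeta'$ by
$$\gamma'=\gamma+h,\qquad\eta'=\eta-hsv,\qquad\beta_0'=\beta_0-h\bar\beta,$$
leaving $\beta$ and $\sigma$ unchanged. Put $T=WS^{-1}$. Given the types and $A$, the Kullback–Leibler divergence between the two Gaussian laws of $y$ is
$$\mathrm{KL}=\frac{h^2}{2\sigma^2}\|W\mu-\bar\beta\mathbf 1-sZv\|^2+\frac{h^2}2\|T\|_F^2-h\operatorname{tr}T-\log\det(I-hT).$$

The matrix $W$ is row stochastic and similar to a symmetric matrix. The eigenvalues of $T$ are therefore real and at most $1/\delta_\gamma$ in modulus. For $h\le\delta_\gamma/2$, Schur's inequality bounds the sum of the last two terms by $h^2\|T\|_F^2$. Lemma A2 gives $\|T\|_F=O_p(1)$.

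By Lemma A3, $\mathcal Km-sv^\top z=-s\|v\|f_\gamma$. Lemmas A4 and A7 then give
$$\|W\mu-\bar\beta\mathbf 1-sZv\|^2=O_p(1+n\kappa_n).$$
Thus $\mathrm{KL}\le h^2(1+n\kappa_n)\Upsilon_n$, where $\Upsilon_n=O_p(1)$ does not depend on $h$.

The types and $A$ have the same law under both parameters. By Pinsker's inequality, the total variation distance between the joint laws is at most $\mathbb E\min\{1,(\mathrm{KL}/2)^{1/2}\}$. For $h=2ce_n$ with $c$ small, this is at most $1/2$, and $\zeta'\in\mathcal Z$. The events $|\tilde\gamma-\gamma|<ce_n$ and $|\tilde\gamma-\gamma'|<ce_n$ are disjoint, which proves (i).

(ii) The assertion is trivial when $n\kappa_n<1$, so assume $n\kappa_n\ge1$. By Lemma A6, with probability tending to one, Step 3 selects the correct case of (6) and returns one of boundedly many admissible tunings. It suffices to treat each deterministic admissible tuning.

The definition of $\hat\gamma$ and Lemmas A6 and A8 give
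$$|b(\hat\gamma)-b(\gamma)|\le2|\hat b-b(\gamma)|+2\sup_{\gamma'\in\Gamma}|b(\gamma';\hat\vartheta)-b(\gamma')|=O_p\Big(\frac\Omega{\sqrt nB}\Big).$$
Lemma A5 gives $b'\le-\bar q/2$ and $B\bar q\ge c\Omega\sqrt{\kappa_n}$. Hence $\hat\gamma-\gamma=O_p\{(n\kappa_n)^{-1/2}\}$. ∎

## Section III. Auxiliary lemmas and proofs

**Lemma A1.** *Under Assumption 1, $\mathbb E'k^j\le\mathbb E'k_0^j$ for all real $j\ge1$, and $\|k-k_0\|\to0$. The inverses of $I-\gamma\mathcal K_0$ and $I-\gamma\mathcal K$ on $L^2(F)$ are bounded uniformly over $\gamma\in\Gamma$ and small $\rho$.*

**Proof.** Fix $\xi$. Then $k$ is an increasing function of $k_0$, and $k/k_0$ is a decreasing one. The two cross at some value $a>0$. By convexity and the direction of the crossing,
$$k_0^j-k^j\ge jk^{j-1}(k_0-k)\ge ja^{j-1}(k_0-k).$$
The right side has mean zero, which proves the first claim. Now $k\to k_0$ pointwise and $k$ is bounded in $L^\nu$, so $k\to k_0$ in $L^2$.

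The operator $\mathcal K_0$ is Hilbert–Schmidt. If $f=\gamma\mathcal K_0f$, the symmetry of $o$ gives
$$\mathbb E(\bar o|f|)\le|\gamma|\,\mathbb E(\bar o\,\mathcal K_0|f|)=|\gamma|\,\mathbb E(\bar o|f|)<\infty,$$
so $f=0$. The Fredholm alternative and compactness of $\Gamma$ bound the first inverse. The second is bounded because $\|\mathcal K-\mathcal K_0\|\to0$. ∎

**Lemma A2.** *Under Assumption 1, the following hold.*

*(a) $\mathbb P(\min_i\bar k_i\ge1/3)\to1$, and $\sum_i(\bar k_i-1)^2$, $\|W\|_F$ and $\|S^{-1}\|$ are $O_p(1)$.*

*(b) If $f=f_n(\xi,\epsilon)$ and $\mathcal Kf$ have bounded moments of every order, then $\|W[f]-[\mathcal Kf]\|=O_p(1)$. Here $[f]=(f(\xi_i,\epsilon_i))_i$, and $\mathcal K$ also averages over the error.*

*(c) For fixed $f\in L^2(F)$, $\|W[f]-[\mathcal K_0f]\|=o_p(\sqrt n)$.*

**Proof.** Write $k_{ij}=k(\xi_i,\xi_j)$ and $\chi_i=\mathbb E'k(\xi_i,\xi')^2$. Since $\mathbb E\chi_i^{\nu/2}\le C$, we have $\max_i\chi_i=O_p(n^{2/\nu})$. For independent nonnegative $U_j$, Maurer (2003) gives
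$$\mathbb P\Big\{\sum_j(\mathbb EU_j-U_j)\ge a\Big\}\le\exp\Big\{-\frac{a^2}{2\sum_j\mathbb EU_j^2}\Big\}.$$
Hence $\mathbb P(\bar k_i<1/3\mid\xi_i)\le e^{-(n-1)/(8\chi_i)}$, and a union bound proves the first claim. The next two follow from $\mathbb E(\bar k_i-1)^2\le C/n$ and $W_{ij}=k_{ij}/(n\bar k_i)$ for $i\ne j$.

For the inverse, fix a small $\varepsilon>0$. Choose a finite sum $\tilde k=\sum_{a,b}G_{ab}\varphi_a\otimes\varphi_b$, with bounded orthonormal $\varphi_a$, such that $\|\tilde k-k_0\|\le\varepsilon$. Put $\Phi=n^{-1/2}(\varphi_a(\xi_i))_{i,a}$, $\tilde K=\Phi G\Phi^\top$ and $K=(k_{ij}\mathbf 1_{i\ne j}/n)$. Then
$$W-\tilde K=\operatorname{diag}(\bar k_i^{-1})\{K-\tilde K+\operatorname{diag}(1-\bar k_i)\tilde K\}.$$
Here $\mathbb E\|K-\tilde K\|_F^2\le\varepsilon^2+o(1)$, and the last matrix has Frobenius norm $o_p(1)$. Thus $\|W-\tilde K\|\le4\sqrt\varepsilon$ with probability at least $1-\varepsilon-o(1)$. Also
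$$(I-\gamma\tilde K)^{-1}=I+\gamma\Phi(I-\gamma G\Phi^\top\Phi)^{-1}G\Phi^\top,\qquad\Phi^\top\Phi\to_pI.$$
By Lemma A1, with probability tending to one this inverse is bounded by a constant independent of small $\varepsilon$. A perturbation bound now gives $\|S^{-1}\|=O_p(1)$.

For (b), the $i$th coordinate of the difference is
$$(n\bar k_i)^{-1}\sum_{j\ne i}k_{ij}\{f(\xi_j,\epsilon_j)-\mathcal Kf(\xi_i)\}.$$
Given $\xi_i$, the summands are independent and centered. Their unconditional second moments are bounded, by Hölder's inequality and $k\in L^\nu$. Summing over $i$ proves (b). For (c), apply (b) to a bounded approximation of $f$, and use $\|\mathcal K-\mathcal K_0\|\to0$ and $\|W\|=O_p(1)$. ∎

The remaining lemmas are stated under Assumption 3, with an admissible tuning.

**Lemma A3.** *Assumption 1 holds, and $\mathbb E'k^2\le e^V$. Moreover,*
$$(1-\gamma s)m_\gamma=z_*-\gamma sf_\gamma,\qquad(1-\gamma s)\mathcal Km_\gamma=s(z_*-f_\gamma), \tag{A1}$$
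$$\mathcal K(\alpha^2+\|z\|^2)\le C(1+\|z\|^2),\qquad|m_\gamma|+|\mathcal Km_\gamma|+|f_\gamma|\le C(1+\|z\|). \tag{A2}$$
*We have $\Lambda\le\alpha+V/2$ everywhere and $\Lambda\ge\alpha+V/2-\log2$ on $\mathcal U$. For fixed $j\ge0$ and $0<t'<t$,*
$$\mathbb E\{(1+R)^j;\mathcal U^c\}\le C\rho^{t'/2}. \tag{A3}$$

**Proof.** We have $\bar o=e^{\alpha+V/2}$ and $\mathbb E'k_0^\nu=e^{\nu(\nu-1)V/2}$. As $t>2$, Assumption 1 holds for any $\nu>2$ with $\nu(\nu-1)<t$. Lemma A1 gives $\mathbb E'k^2\le e^V$.

By (4), $(I-\gamma\mathcal K)z_*=(1-\gamma s)z_*+\gamma sqz_*$, which gives the first identity in (A1). The second follows from (4) and $f_\gamma=qz_*+\gamma\mathcal Kf_\gamma$.

The logistic function is at least its own second derivative. Integrating by parts twice therefore gives $\mathcal K\alpha^2\le\omega^2+\omega^4$ and $\mathcal K\|z\|^2\le rs+s^2\|z\|^2$. Iteration and Jensen's inequality yield $\mathcal K^j\|z\|\le C(1+\|z\|)$ for all $j$. Summing the Neumann series proves (A2).

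Exponential tilting gives
$$\bar p=\rho e^{\alpha+V/2}\,\mathbb E(1+e^\theta)^{-1},\qquad\theta\sim N(\alpha-\ell+V,V).$$
The expectation is at most one, and is at least $1/2$ on $\mathcal U$ by symmetry. Finally, (A3) follows from $\mathbf 1_{\mathcal U^c}\le e^{t'(\alpha+V-\ell)/2}$. ∎

**Lemma A4.** *We have $\|qz_*\|^2+\|f_\gamma\|^2\le C\kappa_n$. On the set*
$$\mathcal C=\{|\alpha|\le1,\ L+3H/8\le\alpha+V/2\le L+3H/4\},$$
*we have $w\ge ce^{tR/2}$ and*
$$q\ge\begin{cases}c\rho e^{3R},&t\ge6,\\ c\,\ell^{-1/2}\rho^{\lambda/2}e^{tR/2},&t<6.\end{cases}$$

**Proof.** Since $\mathcal C\subset\mathcal U$ and $H/8>\log2$, Lemma A3 shows that $\phi=1$ on $\mathcal C$. This gives the bound on $w$.

For $1<\psi\le2$, tilting the logit by $\psi$ gives $\mathbb E'p^2=e^{\psi(\alpha-\ell)+\psi^2V/2}G_\psi$, where
$$G_\psi=\mathbb E\frac{e^{(2-\psi)\theta}}{(1+e^\theta)^2},\qquad\theta\sim N(a_\psi,V),\quad a_\psi=\alpha-\ell+\psi V.$$
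Consequently, on $\mathcal U$,
$$q\asymp\rho^{\psi-1}e^{(\psi-1)\alpha+(\psi^2-1)R}G_\psi. \tag{A4}$$
Note that $t/2=\lambda+\lambda^2/4>\min(2,\lambda)$. By $q\le1$, (A3) and the Gaussian tail of $\alpha$, the complement of $\mathcal U\cap\{|\alpha|\le\ell/4\}$ contributes $o(\kappa_n)$ to $\|qz_*\|^2$. On the remaining set, $R\le\ell$.

If $t\ge6$, take $\psi=2$. Since $G_2\le1$, the remaining contribution is at most
$$C\rho^2\int_0^\ell R^{r/2}e^{(6-t)R}\,dR\le C\kappa_n.$$
On $\mathcal C$ we have $a_2\le0$, so $G_2\ge1/8$.

If $t<6$, take $\psi=1+\lambda/2\in(\sqrt2,2)$. Then $2(\psi^2-1)=t$, so the exponential factor in $q^2$ cancels that in the density of $R$. The remaining contribution is at most
$$C\rho^\lambda\,\mathbb E\Big[e^{\lambda\alpha}\mathbf 1\{|\alpha|\le\ell/4\}\int_0^\ell R^{r/2}G_\psi^2\,dR\Big].$$
The integrand defining $G_\psi$ is at most $e^{-(2-\psi)|\theta|}$. Splitting at $|\theta|=|a_\psi|/2$ gives
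$$G_\psi\le CV^{-1/2}\{e^{-a_\psi^2/(8V)}+e^{-(2-\psi)|a_\psi|/2}\}.$$
Where $\psi V\le\ell/2$, we have $|a_\psi|\ge\ell/4$ and $G_\psi\le Ce^{-c\ell}$. Elsewhere $V\asymp\ell$, and changing variables from $R$ to $a_\psi$ bounds the integral by $C\ell^{r/2-1}\sqrt\ell$. The contribution is therefore at most $C\kappa_n$. On $\mathcal C$, we have $V\asymp\ell$ and $|a_\psi|\le C\sqrt\ell$. Restricting to $|\theta|\le1$ then gives $G_\psi\ge c\ell^{-1/2}$.

In both cases, (A4) gives the lower bound on $q$. Lemma A1 gives $\|f_\gamma\|\le C\|qz_*\|$. ∎

**Lemma A5.** *For fixed $j\ge2$,*
$$\mathbb E\{\bar w^2(1+\|z\|)^j\}\le C\Omega^2L^{j/2-1}. \tag{A5}$$
*If $L_0$ is sufficiently large, then*
$$B\bar q\ge c\Omega\sqrt{\kappa_n},\qquad\sqrt{\kappa_n}\sup\bar w+\bar q\le C\rho^c. \tag{A6}$$
*Moreover, uniformly over $\Gamma$,*
$$\mathbb E\{w(\mathcal Km_\gamma)^2\}\asymp B,\qquad|b(\gamma)-1/s|\le C\bar q,\qquad b'(\gamma)\le-\bar q/2.$$

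**Proof.** As $L+H\le0.4\ell$, (A3) shows that $\mathcal U^c$ contributes $o(1)$ to (A5). On $\mathcal U$, we have $\bar w^2\le Ce^{t(\alpha+R)}$. Given $\alpha$, the support of $\bar w$ confines $R$ to an interval of length at most $CH$ within $[0,C(L+|\alpha|)]$. Integrating against the density of $R$, and then over $\alpha$, proves (A5).

Integrating the lower bounds of Lemma A4 over $\mathcal C$ gives
$$B\bar q\ge\begin{cases}c_1\rho e^{(3-t/2)L},&t>6,\\ c\rho\,\ell^{r/2+1},&t=6,\\ c\rho^{\lambda/2}\ell^{r/2},&t<6,\end{cases} \tag{A7}$$
where $c_1$ does not depend on large $L_0$. This proves the first part of (A6). In the same three cases, $\sqrt{\kappa_n}\sup\bar w$ is $O(\rho)$, $\rho^{7/16+o(1)}$ and $\rho^{(\psi-1)^2/(2\psi)+o(1)}$, where $\psi=1+\lambda/2$.

Use the inner product $\langle f,g\rangle_w=\mathbb E(wfg)/B$, so that $\|z_*\|_w=1$. Put $\Delta_1=\|qz_*\|_w$. Then
$$\bar q^2\le\Delta_1^2\le C\kappa_n\sup\bar w/B\le C\rho^c\bar q,$$
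which completes (A6) and shows that $\Delta_1^2=o(\bar q)$.

Next, $f_\gamma-qz_*=\gamma\mathcal Kf_\gamma$ and $\partial_\gamma f_\gamma=\mathcal K(I-\gamma\mathcal K)^{-1}f_\gamma$. By Cauchy–Schwarz and Lemmas A3 and A4, both are bounded pointwise by $C\sqrt{\kappa_n}e^R$. Let $\Delta_2$ be the $w$-norm of this bound. We have
$$w\le Ce^{t(L+H)/2}\mathbf 1\{\alpha+V/2\ge L\}.$$
For small $\varepsilon>0$, exponential Markov inequalities bound the integrals of $e^{2R}$ and $z_*^2$ over this event by $Ce^{-(t-2-\varepsilon)L}$ and $Ce^{-(t-\varepsilon)L}$. Therefore
$$B\Delta_2=C\{\kappa_nB\,\mathbb E(we^{2R})\}^{1/2}\le C\sqrt{\kappa_n}\exp\{tH/2+(1+\varepsilon-t/2)L\},$$
with $C$ independent of $L_0$.

If $t\le6$, the exponential tends to zero, so $\Delta_2=o(\bar q)$. If $t>6$, (A7) gives $\Delta_2/\bar q\le Ce^{-(2-\varepsilon)L}$, which is as small as desired for large $L_0$. These constants are locally bounded in $(s,\omega)$, so $L_0$ can be chosen continuous.

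By (A1),
$$b(\gamma)=\frac1s+\Big(\frac1s-\gamma\Big)Q_\gamma,\qquad Q_\gamma=\frac{\langle f_\gamma,z_*-f_\gamma\rangle_w}{\|z_*-f_\gamma\|_w^2}.$$
The denominator is $1+o(1)$, which also gives $\mathbb E\{w(\mathcal Km_\gamma)^2\}\asymp B$. The numerator is $\bar q+O(\Delta_2+\Delta_1^2)$, and $|\partial_\gamma Q_\gamma|\le C\Delta_2$. The remaining claims follow from $b'=-Q_\gamma+(1/s-\gamma)\partial_\gamma Q_\gamma$. ∎

**Lemma A6.** *We have $\hat\vartheta-\vartheta=O_p(n^{-1/2})$. If $n\kappa_n\ge1$, then*
$$\sup_{\gamma\in\Gamma}|b(\gamma;\hat\vartheta)-b(\gamma)|=O_p\{\Omega/(\sqrt nB)\}.$$

**Proof.** Put $d=(n-1)\pi_\vartheta$. Since $\pi_\vartheta/\rho\to\pi_0=e^{\omega^2}(1-s^2)^{-r/2}>1$, we have $d\ge1$. Also $\mathbb EN_i^2\le Cd^2$.

Flipping one edge changes $\hat d/d$ and $n^{-1}\sum_i(1-u/d)^{N_i}$ by at most $2/(nd)$. Generate the edges from independent uniform variables. Resampling one uniform flips an edge with probability at most $2\pi_\vartheta$. Resampling $\xi_i$ flips at most as many edges as the sum of the old and new degrees of node $i$. The Efron–Stein inequality therefore bounds both variances by $C/n$.

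The second statistic has mean $\mathbb E(1-u\bar p/d)^{n-1}=\mathcal L_\vartheta(u)+O(1/n)$. When $\hat d\ge1/2$, replacing $d$ by $\hat d$ changes it by at most $|\hat d/d-1|$. Thus the distance in Step 2 is $O_p(n^{-1/2})$ at the true parameter, which is feasible with probability tending to one.

Use standard normal coordinates $\alpha=\omega g_0$ and $z=\sqrt s\,g$. By dominated convergence, $(\log\pi_\vartheta+\ell,\mathcal L_\vartheta)$ converges to $(\log\pi_0,\mathcal L_0)$ as $\ell\to\infty$, together with its first derivatives and uniformly on $\Theta$. Here $\mathcal L_0$ is the Laplace transform of
$$\Xi=(1-s^2)^{r/2}\exp(\omega g_0-\omega^2/2+s^2\|g\|^2/2).$$

The map $(s,\omega)\mapsto\mathcal L_0$ is injective, and so is its derivative. To see this, note that analyticity extends an identity on $(0,1/4]$ to all $u>0$. Integration against $u^{a-1}$ transfers it to the negative moments, which satisfy
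$$\log\mathbb E\Xi^{-a}=\frac{\omega^2(a^2+a)}2-\frac{ra}2\log(1-s^2)-\frac r2\log(1+as^2).$$
As $a\to\infty$, the quadratic term determines $\omega$, and the linear term then determines $s$. The same argument applies to a directional derivative.

By compactness, the inverse map is Lipschitz. The convergence of derivatives implies that $\vartheta\mapsto(\log\pi_\vartheta,\mathcal L_\vartheta)$ has a Lipschitz inverse on $\{\ell\ge\ell_0\}\times\Theta$ for large $\ell_0$. This proves the first claim.

For the second, each derivative of the logit in $\vartheta$ is bounded by a quadratic polynomial in the standard coordinates. By (A2), the same holds for $\partial_\vartheta\log\bar p$ and $\partial_\vartheta\log k$. Hölder's inequality shows that $k$ is Lipschitz in $\vartheta$ as an element of $L^2$. The resolvent identity then shows that $m_\gamma$ and $\mathcal Km_\gamma$ are locally Lipschitz in $L^2$, uniformly in $\gamma$ and small $\rho$.

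Consider either expectation in (7), and move from $\vartheta$ to a nearby $\vartheta'$. Changing $m_\gamma$ and $\mathcal Km_\gamma$ costs at most $C\Omega\|\vartheta'-\vartheta\|$, by (A2) and (A5). Changing the argument of $w$ costs at most $C\|\vartheta'-\vartheta\|$. Indeed, $|w'|\le Ce^{t\Lambda/2}$, and this bound times any fixed polynomial has bounded expectation near $\vartheta$. The denominator in (7) is of order $B$, and $\Omega/(\sqrt nB)\le C\bar q\to0$ by (A6). The claim follows. ∎

**Lemma A7.** *The norms of $\tilde y-y^\circ$, $W\tilde y-[\mathcal Km]$ and $W\mu-\bar\beta\mathbf 1-[\mathcal Km]$ are $O_p(1)$.*

**Proof.** Model (2) gives
$$S(y-\bar\beta\mathbf 1-X\beta-y^\circ)=\gamma\{W(X\beta+y^\circ)-[\mathcal Km]\}.$$
The same identity holds with $(\mu,[m])$ in place of $(y,y^\circ)$. By Lemma A2(b) and (A2), the vectors $WX\beta$, $W\epsilon$ and $W[m]-[\mathcal Km]$ have norm $O_p(1)$.

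The function $m$ is odd in $z$. Hence the entries of $y^\circ$ are i.i.d., centered and independent of $X$, and its projection onto the columns of $(\mathbf 1,X)$ has norm $O_p(1)$. All three claims now follow from $\|S^{-1}\|+\|W\|=O_p(1)$. ∎

**Lemma A8.** *If $n\kappa_n\ge1$, then $\hat b-b(\gamma)=O_p\{\Omega/(\sqrt nB)\}$.*

**Proof.** Write $u=W\tilde y$, $\Lambda_i=\Lambda(\xi_i)$, $\Lambda_i^n=\log\{d_i/(n\rho)\}$ and $\hat\Lambda_i=\log\{N_i/(n\rho)\}$. For $(c_1,c_2)$ equal to $(1,-b(\gamma))$ or $(0,1)$, put $\varrho=c_1(m+\epsilon)+c_2\mathcal Km$ and
$$\hat T=\sum_iw(\hat\Lambda_i)\bar y_i(c_1\tilde y_i+c_2\bar y_i),\qquad T^W=\sum_iw(\Lambda_i^n)u_i(c_1\tilde y_i+c_2u_i),$$
$$T^\circ=\sum_iw(\Lambda_i)\,\mathcal Km(\xi_i)\,\varrho_i.$$
The ratio of the two versions of $\hat T$ is $\hat b-b(\gamma)$.

Let $E_i=|\Lambda_i^n-\Lambda_i|+|\tilde y_i-y_i^\circ|+|u_i-\mathcal Km(\xi_i)|$. Lemmas A2 and A7 give $\|E\|=O_p(1)$. By taking $J$ large, we may work on the event $\|E\|\le J-1$, which is determined by the types and errors. Write $\bar w_i=\bar w(\Lambda_i)$.

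*Edge noise.* Put $D_0=n\rho e^{L-1}$. The conditions $n\rho\ge1$ and $n\kappa_n\ge1$ imply $D_0\ge cn^{1/4}$. Let
$$\mathcal N=\{i:L-1\le\Lambda_i^n\le L+H+1\},$$
$$\delta_i=N_i/d_i-1,\qquad\upsilon_i=d_i^{-1}\sum_j(a_{ij}-p_{ij})(\tilde y_j-u_i).$$
By Chernoff's inequality, with probability tending to one, $|\delta_i|\le1/2$ whenever $d_i\ge D_0$, and $N_i<eD_0$ whenever $d_i<D_0$. Only nodes in $\mathcal N$ then contribute to $\hat T$ or $T^W$. For these nodes,
$$\hat\Lambda_i=\Lambda_i^n+\log(1+\delta_i),\qquad\bar y_i=u_i+\upsilon_i/(1+\delta_i).$$

Put $Y_i=\tilde y_i^2+\sum_jW_{ij}\tilde y_j^2$. By (A2) and Lemma A7, $\max_iY_i=O_p(\log n)$. Given the types and errors, $\delta_i$ and $\upsilon_i$ are centered, with variances at most $1/d_i$ and $Y_i/d_i$.

Expand each summand of $\hat T$ at $(\delta_i,\upsilon_i)=(0,0)$. The linear coefficients are bounded by $C\bar w_iY_i$ and $C\bar w_iY_i^{1/2}$, and the remainder by $C\bar w_i(Y_i\delta_i^2+\upsilon_i^2)$. Each edge enters at most two summands. By (A5), the total linear term has conditional variance at most
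$$CD_0^{-1}\sum_{i\in\mathcal N}\bar w_i^2Y_i^2=o_p(n\Omega^2).$$
The sum of the remainder bounds has conditional mean at most $CD_0^{-1}\sum_{i\in\mathcal N}\bar w_iY_i$.

If $t>6$, then $\bar w\le C$ and $D_0\ge c\sqrt n$. Also $\sum_iY_i\le\sqrt n(1+\|W\|)(\sum_i\tilde y_i^4)^{1/2}=O_p(n)$. The remainder is therefore $O_p(\sqrt n)$.

If $t\le6$, Cauchy–Schwarz bounds it by $O_p(\sqrt n\,\Omega\log n)\,|\mathcal N|^{1/2}/D_0$. Since $\Lambda\le\alpha+V/2$, we have $|\mathcal N|=O_p(ne^{-(t-\varepsilon)L})$ for small $\varepsilon>0$. Hence
$$|\mathcal N|/D_0^2=O_p\big[\{n\rho^2e^{(2+t-\varepsilon)L}\}^{-1}\big].$$
For $t=6$, the quantity in braces is at least $cn\rho^{1+\varepsilon/8}\ge n^{1/3}$. For $t<6$ and $\psi=1+\lambda/2$, we have $(2+t)L=\psi\ell+O(1)$, so it is at least $cn\rho^{2-\psi+\varepsilon}\ge cn^{\psi-1-\varepsilon}$. In every case,
$$\hat T-T^W=O_p(\sqrt n\,\Omega).$$

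*Type and response noise.* By (A2), the $i$th summands of $T^W$ and $T^\circ$ differ by at most $CE_i\bar w_i(1+\|z_i\|)(1+|\varrho_i|)$. The summands of $T^\circ$ are i.i.d. The Cauchy–Schwarz and Chebyshev inequalities therefore give
$$T^W-\mathbb ET^\circ=O_p(\sqrt n\,\Omega_\varrho),\qquad\Omega_\varrho^2=\mathbb E\{\bar w^2(1+\|z\|)^2(1+\varrho^2)\}.$$

For $(c_1,c_2)=(0,1)$, Lemma A5 gives $\mathbb ET^\circ\asymp nB$ and $\Omega_\varrho\le C\Omega\sqrt\ell$. Since $\Omega\sqrt\ell/(\sqrt nB)\le C\bar q\sqrt\ell\to0$, the denominator of $\hat b$ is at least $cnB$ with probability tending to one.

For $(c_1,c_2)=(1,-b(\gamma))$, definition (7) gives $\mathbb ET^\circ=0$. By (A1),
$$\varrho=\epsilon+\|\eta\|f_\gamma-\{b(\gamma)-1/s\}\mathcal Km.$$
The error $\epsilon$ contributes at most $C\Omega^2$ to $\Omega_\varrho^2$. The last term contributes at most $C\bar q^2\Omega^2\ell=o(1)$. For the middle term, (A2), (A5), (A6) and Lemma A4 give
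$$\mathbb E\{\bar w^2(1+\|z\|)^2f_\gamma^2\}\le C(\sup\bar w)\,\|f_\gamma\|\,\|\bar w(1+\|z\|)^3\|\le C\rho^c\Omega\ell=o(1).$$
Thus $\Omega_\varrho\le C\Omega$, and the numerator of $\hat b-b(\gamma)$ is $O_p(\sqrt n\,\Omega)$. Dividing by the denominator completes the proof. ∎
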